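# Detecting time-delayed causal links in large nonlinear time series under unknown observational noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational noise destroys the conditional independences on which causal discovery relies, and when links are delayed it can make different graphs indistinguishable. We prove that autocorrelation resolves this ambiguity at all but finitely many coupling strengths. The setting is a bounded-degree network of $N$ variables, each depending on its own previous value, with Gaussian dynamical noise and couplings built from linear terms and a known finite set of Fourier modes. Feedback is unrestricted. Delays are unknown but bounded, and two delays from one variable to another differ by at least three steps. The sensors add independent sub-Gaussian noise of unknown law that does not erase these Fourier modes.

We give a test that controls the probability of any false link at every sample size. If amplitudes stay bounded and the overall coupling strength keeps a fixed distance from a finite exceptional set, the test finds every link of strength $\kappa$ from $O(\kappa^{-2}\log N)$ observations. This order is needed even with perfect sensors. We also prove a version for finite-state networks with unknown invertible sensors, and an identifiability theorem for linear networks with arbitrary sets of cross delays. Examples show that neither the autocorrelation nor the exceptional set can be dropped.

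## Introduction

Does one region of the ocean drive another a month later, or do both follow a third region that we measure imperfectly? Causal discovery answers such questions by conditioning on the possible common drivers. But conditioning on a noisy record of a driver removes only part of its influence. The remainder looks like a direct link, and more data make that link more significant.

Runge et al. [1] introduced PCMCI to reconstruct large, nonlinear, autocorrelated networks with unknown delays. In their experiments, every method they compared lost control of false positives once observational noise became comparable to dynamical noise (see also [2]). The effect has long been known for Granger causality [3,4].

Existing remedies need information that such networks often do not supply. Corrected Lasso estimators need the noise covariance or an estimate of it [5]. Identification results for hidden Markov models use injective transition operators [6,7]. For a linear delay network the stacked transition matrix is invertible only if the coefficient matrix at the longest lag is, which sparse delayed links rarely allow. Gassiat, Le Corff and Lehéricy [8,9] handle completely unknown noise for dependent signals with tails lighter than Gaussian, and for scalar Markov chains with Gaussian tails. Their rates for density estimation are logarithmic. For Gaussian trees, unknown noise leaves the graph itself ambiguous [10].

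Here we show that autocorrelation, usually counted among the difficulties, supplies the missing information. The values just before and after a candidate driver act as further measurements of it. Under the assumptions below, and away from finitely many coupling strengths, this gives recovery of links and delays at the noise-free rate. To our knowledge this is the first such guarantee for nonlinear delay networks with an unknown noise law.

Several ingredients are classical. Lagged instruments go back to Reiersøl [11], and unbiased corrections of nonlinear functions are studied in [12]. Tests of causal hypotheses through proxies appear in [13,14]. Completeness of exponential families is a standard route to instrumental identification [15], and intersecting all accepted sets is the device of invariant causal prediction [16]. The new step is to prove that the network itself provides enough instruments against every wrong parent set, with constants independent of its size and without mixing.

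## Causal discovery under observational noise

### Motivating example

Consider the chain
$$X^1_t=aX^1_{t-1}+\eta^1_t,\qquad X^2_t=cX^1_{t-1}+\eta^2_t,\qquad X^3_t=cX^2_{t-1}+\eta^3_t, \tag{1}$$
observed as $O^j_t=X^j_t+\varepsilon^j_t$. All noises are independent standard Gaussians, $|a|<1$ and $c\ne0$. A rival explanation says that $X^2$ does not drive $X^3$, and that $X^1$ drives $X^3$ at lag two. For $a=0$ no amount of data refutes it (Proposition 1).

Under the rival explanation, some residual $O^3_t-\beta O^1_{t-2}$ is uncorrelated with all other past measurements. If $a\ne0$, zero covariance with $O^1_{t-3}$ forces $\beta=c^2$. The covariance with $O^2_{t-1}$ is then $c\neq0$, and the rival is refuted. In a general network this argument meets two obstacles: the instruments can be true parents themselves, and their effects can cancel through feedback.

### Model

A *node* $(i,\tau)$ stands for variable $i$ at lag $\tau$. For a set $S$ of nodes write $X_{S,t}=(X^i_{t-\tau})_{(i,\tau)\in S}$. Call $S$ *admissible* if it has at most $d$ nodes, all lags lie in $\{1,\dots,p\}$, and any two lags of the same variable differ by at least three. One delay per ordered pair of variables is the main example.

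Fix a finite symmetric set $\Lambda\subset\mathbb R$ containing $0$. Let $V_S$ be the space of real functions
$$b(x)=\sum_{v\in S}\beta_vx_v+\sum_{\lambda\in\Lambda^S}\gamma_\lambda e^{\mathrm i\lambda\cdot x},\qquad \|b\|=\sum_v|\beta_v|+\sum_\lambda|\gamma_\lambda| .$$
Interactions of every order are allowed, and $\Lambda=\{0\}$ gives linear models. For $j\le N$ and $t=1,\dots,T$, let
$$X^j_t=f_j(X_{P_j,t})+\sigma_j\eta^j_t,\qquad f_j=a_jx_{(j,1)}+c\,g_j,\qquad O^j_t=X^j_t+\varepsilon^j_t. \tag{2}$$
Here $(j,1)\in P_j$, $g_j\in V_{P_j}$, and $c\in[-1,1]$ is the overall coupling strength. The $\eta^j_t$ are standard Gaussian. The law of $\varepsilon^j_t$ depends only on $j$ and has characteristic function $\varphi_j$. All noises are independent of each other and of the arbitrary initial values. Only $O$ is observed.

For a known, arbitrarily large $L\geq 2$ we assume:

- **A1.** Each $P_j$ is admissible, and each variable occurs at most $d$ times in all the $P_j$ together.
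- **A2.** $|a_j|$ and $\sigma_j$ lie in $[1/L,L]$, and $\|g_j\|\le L$.
- **A3.** $\mathbb E\varepsilon^j_t=0$, $\mathbb Ee^{s\varepsilon^j_t}\le e^{L^2s^2/2}$ for real $s$, and $|\varphi_j(\lambda)|\ge1/L$ for $\lambda\in\Lambda$.

The *strength* of $v\to j$ is the sum of the absolute coefficients of the terms of $f_j$ that involve $x_v$. The causal graph consists of the links of positive strength.

### The test

Fix a target $j$ and write $y=(j,0)$. Put $n=T-3p$ and $r=(d+1)^3$, and let $\omega_1,\omega_2,\dots$ enumerate $\mathbb Q^r$. An *instrument set* for $S$ is a set $H$ of at most $r$ nodes at lags $0,\dots,2p$, disjoint from $S\cup\{y\}$. List $H$ in a fixed order and use the first $|H|$ coordinates of $\omega_k$. For $b\in V_S$ define
$$m_k(b,H)=\frac1n\sum_{t=3p+1}^T\big(O^j_t-b(O_{S,t})\big)\,e^{\mathrm i\omega_k\cdot O_{H,t}} .$$

An admissible set $S$ is *accepted* if some $b\in V_S$ with $\|b\|\le2L^{d+1}$ satisfies
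$$|m_k(b,H)|\le\Gamma\sqrt{\frac{\log(2kN/\alpha)}{n}}\qquad\text{for all instrument sets }H\text{ and all }k\le T. \tag{3}$$
Here $\alpha\in(0,1)$ is the level, and $\Gamma$ depends only on $d,p,L$. We call such a $b$ a *certificate*.

**The test reports $v\to j$ if at least one set is accepted and every accepted set contains $v$.**

Deciding acceptance is a convex feasibility problem. For fixed $d,p,\Lambda$, the number and size of these problems are polynomial in $N$ and $T$. The noise law is never estimated.

## Results

### False positives and detection power

**Theorem 1 (False positive control).** *Under A1–A3, for every $c$ and every $T>3p$, the test reports no false link with probability at least $1-\alpha/2$. The lower bound on $|a_j|$ is not needed.*

For power, the trajectory must not escape to infinity. Fix $A>0$ and let $\mathcal B$ be the event that $T^{-1}\sum_{t=1}^T(X^j_t)^2\le A$ for all $j$. By a *network* we mean the list $(P_j,a_j,\sigma_j,g_j)_{j\le N}$, which includes neither $c$ nor the sensors.

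**Theorem 2 (Detection power).** *There are constants $c_0>0$ and $m_0$, depending only on $d,p,\Lambda,L$, with the following property. Every network satisfying A1–A2 has a finite set $Z\subset\mathbb R\setminus(-c_0,c_0)$ and subsets $Z_j\subset Z$ with $|Z_j|\le m_0$ such that, for all sensors satisfying A3, all $\delta>0$ and all $\kappa\in(0,1]$:*

*(a) Suppose that $\operatorname{dist}(c,Z)\ge\delta$ and*
$$T\ge C\kappa^{-2}\log(2N/\alpha).$$
*With probability at least $1-\alpha-\mathbb P(\mathcal B^c)$, the test reports no false link and every link of strength at least $\kappa$. On the same event, the linear coefficients of every certificate are within $C\sqrt{\log(2N/\alpha)/T}$ of those of $f_j$. The constant $C$ depends only on $d,p,\Lambda,L,A,\delta$.*

*(b) Let $c\in[-1,1]$ be arbitrary and $T\ge C'\log(2N/\alpha)$, where $C'$ depends also on $\kappa$. With the same probability, the test reports no false link and every link of strength at least $\kappa$ into every target $j$ with $\operatorname{dist}(c,Z_j)\ge\delta$.*

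*(c) If the triples $(a_j,\sigma_j,g_j)$ come from a fixed finite list, one finite set $Z$ serves for all $N$, all graphs and all delays.*

Part (a) therefore applies uniformly in $N$ to all weakly coupled networks. It also applies, at all but finitely many coupling strengths, to networks built from finitely many types of unit. This includes the linear models of the observational noise experiment in [1] whenever their degrees are bounded and their autocorrelation coefficients are nonzero.

Part (b) treats fully heterogeneous networks. By Markov's inequality, outside a set of $c$ of length at most $2m_0\delta/\gamma$ it covers a fraction at least $1-\gamma$ of the targets.

The event $\mathcal B$ is likely whenever the linear part of (2) is stable. Suppose that the process starts at zero and the impulse response matrices of the linear part satisfy $\sum_k\|\Psi_k\|_{\infty\to\infty}\le L_0$. Then $(X^j_t)_{t\le T}$ is a Gaussian vector with covariance at most $(LL_0)^2I$, plus a vector with entries bounded by $LL_0$. Gaussian concentration gives $\mathbb P(\mathcal B^c)\le Ne^{-T/2}$ for $A=9L^2L_0^2$. No mixing rate for the nonlinear system is involved.

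**Corollary 1 (Identifiability).** *Assume A1–A3, $c\notin Z$ and $\sup_{j,t}\mathbb E(X^j_t)^2<\infty$. Any model covered by Theorem 1, with the same constants and the same law of $(O_t)_{t\geq1}$, has the same causal graph and the same linear coefficients.*

### Finite-state networks

For discrete variables the coupling can be an arbitrary positive transition table. Let the states be $\{1,\dots,s\}$. Given the past, let the variables update independently with probabilities
$$(1-c)\,M_j(x\mid X^j_{t-1})+c\,R_j(x\mid X_{P_j,t}),\qquad c\in[0,1].$$
Each value is observed independently through an unknown $s\times s$ stochastic matrix that depends on the variable. The strength of $v\to j$ is now the largest change in a transition probability caused by changing $x_v$ alone. In the test, replace the response $O^j_t$ by its indicator vector, and let $b$ range over all $\mathbb R^s$-valued functions of $O_S$ with entries bounded by $(sL)^d$.

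**Theorem 3 (Finite states).** *Assume A1. Suppose that all entries of $M_j$ and $R_j$ are at least $1/L$, and that $M_j$ and the sensor matrices have smallest singular value at least $1/L$. Then Theorem 1 and the statements about links in Theorem 2 hold without the term $\mathbb P(\mathcal B^c)$. All constants, including $\Gamma$, may depend on $s$.*

### Distributed delays

For identifiability in linear models, neither sparsity nor spacing of the cross delays is needed. Consider
$$X_t=\operatorname{diag}(a)X_{t-1}+c\sum_{\tau=1}^pG_\tau X_{t-\tau}+\eta_t,\qquad O_t=X_t+\varepsilon_t. \tag{4}$$
All $a_j$ are nonzero, and the $G_\tau$ are arbitrary matrices with zero diagonal. The noises are white and mutually uncorrelated. Their covariances are diagonal, and that of $\eta_t$ is positive definite.

**Theorem 4 (Distributed delays).** *Fix $a$, the $G_\tau$ and the covariance of $\eta_t$. For all but finitely many $c$ at which (4) is stable, the stationary autocovariances of $O$ determine all lag coefficient matrices and noise variances among stable models of the form (4). If the cross links form no directed cycle of variables, there are no exceptional $c$.*

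### Limits

**Proposition 1.**

*(a) For $a=0$ and every $c\neq0$, model (1) has the same observed law as a model without the link $X^2\to X^3$.*

*(b) There are two stable linear Gaussian models satisfying A1–A3, with one delay per ordered pair, that have the same observed law and different graphs. Thus $Z$ cannot always be empty.*

*(c) For $d\ge2$, $\kappa\le c_0/2$ and large $N$, any method needs $T$ of order at least $\kappa^{-2}\log N$ to meet the recovery guarantee of Theorem 2(a) with probability $3/4$, even without observational noise.*

## Discussion and conclusion

PCMCI conditions on the parents of a driver to neutralize its autocorrelation. The test studied here uses the same neighbourhood as a source of instruments. In the model class considered, and away from the exceptional coupling strengths, unknown observational noise then costs only a constant factor in sample size. At an exceptional strength the test may miss links, but its false positive guarantee still holds.

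The results have clear limits. The constants in Theorems 2 and 3 come from compactness and are not explicit. The search is exhaustive and far slower than PCMCI. For real-valued variables the couplings must lie in a known finite dictionary, which does not contain the two nonlinear benchmark functions of [1] exactly. Hidden drivers, contemporaneous links and serially correlated sensor noise are not covered.

## Supplementary Material

Throughout, $\mathcal F_t$ is generated by $X$ and $O$ up to time $t$, and $\ell=2p+1$. Except in Sect. S4, $C$ denotes changing constants that depend only on the parameters allowed in the statement being proved.

### S1 False positive control

**Lemma 1.** *Let $\xi_t$ be $\mathcal F_t$-measurable, with $\mathbb E[e^{s\xi_t}\mid\mathcal F_{t-\ell}]\le e^{s^2W_t/2}$ for all real $s$, where $W_t\ge0$ is $\mathcal F_{t-\ell}$-measurable. Then*
$$\mathbb P\Big(\big|\textstyle\sum_t\xi_t\big|>x,\ \sum_tW_t\le w\Big)\le2\ell\,e^{-x^2/(2\ell^2w)} .$$

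*Proof.* Along each residue class modulo $\ell$, the process $\exp(s\sum\xi_t-s^2\sum W_t/2)$ is a supermartingale. On the stated event, some class has a sum exceeding $x/\ell$ in modulus. Apply Markov's inequality with $s=\pm x/(\ell w)$. ∎

Define the sensor operator on $V_S$ by $(\Phi b)(x)=\mathbb E\,b(x+\varepsilon_{S,t})$. It preserves the linear coefficients and multiplies $\gamma_\lambda$ by $\prod_v\varphi_v(\lambda_v)$, where $\varphi_{(i,\tau)}=\varphi_i$. By A3, $\|\Phi\|\le1$ and $\|\Phi^{-1}\|\le L^d$.

*Proof of Theorem 1.* Let $P\subset P_j$ be the set of nodes of positive strength. It is admissible, and $b=\Phi^{-1}f_j\in V_P$ has norm at most $2L^{d+1}$. The residual is
$$O^j_t-b(O_{P,t})=\sigma_j\eta^j_t+\varepsilon^j_t+f_j(X_{P,t})-b(X_{P,t}+\varepsilon_{P,t}).$$
Condition on all values of $X$ and $O$ up to time $t$ except $X^j_t$, $O^j_t$ and $O_{P,t}$. The residual then has mean zero. It is a linear combination of sub-Gaussian noises plus a bounded term, so it is sub-Gaussian with variance proxy $C$.

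The conditioning includes $\mathcal F_{t-\ell}$ and every instrument $O_{H,t}$. Lemma 1, applied to real and imaginary parts, shows that a given inequality in (3) fails with probability at most $C(\alpha/(2kN))^{\Gamma^2/C}$. There are at most $CN^{r+1}$ pairs $(j,H)$. For large $\Gamma$, the sum over these pairs and over $k\ge1$ is at most $\alpha/2$. Outside this event the true set is accepted for every target, so every reported link is true. ∎

### S2 Detection power

Fix a target $j$ and an admissible set $S$. Parents and children of nodes are defined by shifting the sets $P_i$ in time.

For $u\in S$, let $J(u)$ consist of $u$ and its children at nonnegative lags, excluding $y$. Let $\mathcal N(u)$ consist of $J(u)$ and the parents of its nodes. Put
$$J=\bigcup_{u\in S}J(u),\qquad H=\Big(P_j\cup\bigcup_{u\in S}\mathcal N(u)\Big)\setminus S .$$
By A1, $|H|\le d(d+1)^2+d\le r$. All its lags lie in $\{0,\dots,2p\}$ and $y\notin H$. Thus $H$ is an instrument set.

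Given $\mathcal F_{t-\ell}$, the nodes at lags $0,\dots,2p$ other than $y$ have a joint density equal to the product of their transition densities. Only the factors indexed by $J$ involve $X_{S,t}$. Hence the density of $X_{S,t}=x$, given $X_{H,t}=z$ and $\mathcal F_{t-\ell}$, is proportional to
$$q_c(x,z)=\exp\Big(-\sum_{u\in J}\frac{\rho_u(x,z)^2}{2\sigma_u^2}\Big), \tag{S1}$$
where $\rho_u$ is the value of node $u$ minus its mechanism evaluated at its parents. For $G\in V_{S\cup P_j}$ define
$$(Q_cG)(z)=\int G(x,z)\,q_c(x,z)\,dx .$$

The *pattern* of $(j,S)$ records, up to relabelling the variables, the sets $S,P_j,J$, the ordered set $H$, and the parents of the nodes in $J$. The number of possible patterns depends only on $d$ and $p$. For each pattern, the triples $(a_i,\sigma_i,g_i)$ entering (S1) form a parameter $\vartheta$ in a compact set $\Theta$. The operator $Q_c$ depends on the network only through the pattern and $\vartheta$.

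The proof of Theorem 2 rests on three lemmas.

**Lemma 2.** *$Q_0$ is injective on $V_{S\cup P_j}$.*

*Proof.* For $u=(i,\tau)\in S$, write $u^-=(i,\tau+1)$ and $u^+=(i,\tau-1)$. Admissibility implies that these nodes are outside $S$ and that the pairs $\{u^-,u^+\}$ are disjoint for different $u$. At $c=0$ only the self-links act, so
$$q_0(x,z)=w(z)\prod_{u\in S}e^{-\alpha_ux_u^2+\theta_u(z)x_u},\qquad \theta_u(z)=\frac{a_i}{\sigma_i^2}\,(z_{u^-}+z_{u^+}),$$
with $w>0$ and $\alpha_u>0$. The term $z_{u^+}$ is omitted when $u^+=y$.

Each $u$ has a neighbour $h(u)\in\{u^-,u^+\}$ in $H\setminus P_j$. If $u=(j,1)$, take $(j,2)$, which is outside $P_j$ because $(j,1)\in P_j$. Otherwise both neighbours lie in $H$. They are two steps apart, so at most one lies in $P_j$.

Suppose $Q_0G=0$, and fix all coordinates of $z$ other than the $z_{h(u)}$. As the latter vary, $G(\cdot,z)$ is unchanged and $(\theta_u)_{u\in S}$ runs through $\mathbb R^S$, because every $a_i\neq0$. The two-sided Laplace transform of $G(x,z)\exp(-\sum_u\alpha_ux_u^2)$ therefore vanishes. Hence $G=0$. ∎

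**Lemma 3.** *For each pattern there are $c_0\in(0,1/2]$ and sets $Z(\vartheta)\subset\mathbb R\setminus(-c_0,c_0)$ of uniformly bounded size with the following property. For every $\delta>0$, the operator $Q_c$ is injective at every point of the closure of*
$$\{(c,\vartheta)\in[-1,1]\times\Theta:\ \operatorname{dist}(c,Z(\vartheta))\ge\delta\}.$$

*Proof.* The mechanisms grow at most linearly. For real $|c|\le2$, solving for the nodes of $S$ in time order gives $|x|\le C(1+|z|+|(\rho_u)_{u\in S}|)$. An imaginary part of $c$ lowers $\operatorname{Re}\rho_u^2$ by $(\operatorname{Im}c)^2g_u^2$. So for some $\beta>0$,
$$|q_c(x,z)|\le\exp\big(C(1+|z|^2)-|x|^2/C\big)\qquad\text{if }|\operatorname{Re}c|<2,\ |\operatorname{Im}c|<2\beta. \tag{S2}$$
On this rectangle $(Q_cG)(z)$ is holomorphic in $c$ and jointly continuous in all its arguments.

Let $G_1,\dots,G_M$ be a basis of $V_{S\cup P_j}$ and fix $\vartheta_0$. By Lemma 2 the functions $Q_0G_k$ are linearly independent. There are therefore points $z_1,\dots,z_M$ such that
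$$D(c,\vartheta)=\det\big[(Q_cG_k)(z_l)\big]_{k,l\le M}$$
is nonzero at $(0,\vartheta_0)$. By continuity and compactness, we can cover $\Theta$ by finitely many compact pieces and choose $c_0$ so that each piece has such a determinant, nonzero for all its $\vartheta$ and all real $|c|\le2c_0$. Assign each $\vartheta$ to one piece containing it.

Take the real parts of the zeros of $D(\cdot,\vartheta)$ in the rectangle $|\operatorname{Re}c|\le3/2$, $|\operatorname{Im}c|\le\beta$. Let $Z(\vartheta)$ consist of those of modulus at least $c_0$. No $D(\cdot,\vartheta)$ vanishes identically. By Rouché's theorem the number of these zeros is locally bounded in $\vartheta$, and hence bounded.

Suppose $(c_\nu,\vartheta_\nu)\to(c,\vartheta)$ with $\operatorname{dist}(c_\nu,Z(\vartheta_\nu))\ge\delta$. We may assume that all $\vartheta_\nu$ are assigned to one piece. If $D(c,\vartheta)=0$, then $|c|>2c_0$, and Hurwitz's theorem gives zeros of $D(\cdot,\vartheta_\nu)$ converging to $c$. Their real parts eventually lie in $Z(\vartheta_\nu)$, a contradiction. Thus $D(c,\vartheta)\ne0$, and $Q_c$ is injective. ∎

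The next lemma passes from latent conditional expectations to finitely many observable moments. Fix $C_1$. Call a probability measure $\mu$ on $\mathbb R^S\times\mathbb R^H$ *regular* for $(c,\vartheta)$ if:

1. its second moment is at most $C_1$;
2. it dominates $C_1^{-1}e^{-C_1(|x|^2+|z|^2)}\,dx\,dz$;
3. its conditional density of $x$ given $z$ is proportional to $q_c$.

For such $\mu$ put
$$\bar m_k(G)=\prod_{u\in H}\varphi_u(\omega_{k,u})\int G(x,z)\,e^{\mathrm i\omega_k\cdot z}\,d\mu .$$

**Lemma 4.** *Fix a pattern and a compact set $\mathcal K$ of triples $(c,\vartheta,G)$ with $c\in[-1,1]$ and $Q_cG\not\equiv0$. There is an integer $K$ such that $\max_{k\le K}|\bar m_k(G)|\ge1/K$ for all triples in $\mathcal K$, all regular $\mu$ and all sensors satisfying A3.*

*Proof.* Otherwise choose a counterexample for every $K$. Along a subsequence, the triples converge in $\mathcal K$, and the measures and sensor laws converge weakly.

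The limit $\mu$ is regular. Properties 1 and 2 pass to weak limits. Property 3 does too, because (S2) makes the conditional laws converge in total variation, locally uniformly in $z$, to a limit that is continuous in $z$.

The functions $G$ grow at most linearly, so property 1 gives uniform integrability. Hence $\bar m_k(G)=0$ for every $k$ in the limit. By continuity,
$$\prod_{u\in H}\varphi_u(\omega_u)\int Ge^{\mathrm i\omega\cdot z}\,d\mu=0\qquad\text{for all }\omega\in\mathbb R^H.$$
The limiting sensor laws are sub-Gaussian, so their characteristic functions are entire and have isolated zeros. The integral therefore vanishes on a dense set, and hence everywhere. This says that $\mathbb E_\mu[G\mid z]=0$. Properties 2 and 3 and continuity give $Q_cG\equiv0$, contrary to the choice of $\mathcal K$. ∎

*Proof of Theorem 2.* For each $(j,S)$, with $H$ as above, consider the random measure
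$$\mu=\frac1n\sum_{t=3p+1}^T\operatorname{Law}\big((X_{S,t},X_{H,t})\mid\mathcal F_{t-\ell}\big).$$

*Step 1: $\mu$ is regular on $\mathcal B$.* Property 3 holds for each summand by (S1), and so for their average.

Let $\mathcal A$ consist of $S\cup H$ and its ancestors at lags at most $2p$. Let $Y_t$ be the Euclidean norm of the values of the parents of $\mathcal A$ at lags greater than $2p$. Both node sets have bounded size, and $Y_t$ is $\mathcal F_{t-\ell}$-measurable. On $\mathcal B$, for $T\geq6p$, we have $\sum_tY_t^2\le Cn$.

Linear growth gives $|X_{\mathcal A,t}|\le C(1+Y_t+|\eta_{\mathcal A,t}|)$, which proves property 1. It also shows that the conditional density of $X_{\mathcal A,t}$ at $x$ is at least $\exp(-C(1+Y_t^2+|x|^2))$. At least half the times have $Y_t^2\le C$. Averaging and integrating out the extra coordinates proves property 2.

*Step 2: concentration.* The sensor noises at $y$, $S$ and $H$ are independent, and $\eta^j_t$ is independent of the other nodes involved. So the conditional means, given $\mathcal F_{t-\ell}$, of the summands of $m_k(b,H)$ average to $\bar m_k(f_j-\Phi b)$.

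The response $O^j_t$, and each basis function of $V_S$ evaluated at $O_{S,t}$, is bounded in modulus by $C(1+Y_t+|\zeta_t|)$. Here $\zeta_t$ is a vector of boundedly many noises, independent of $\mathcal F_{t-\ell}$. After multiplying by the instrument and centring, the real and imaginary parts are conditionally sub-Gaussian with variance proxy $C(1+Y_t^2)$.

Fix $K$. Apply Lemma 1 and a union bound over the basis functions, over $k\le K$, and over the at most $CN^{d+1}$ pairs $(j,S)$. On $\mathcal B$, outside an event of probability $\alpha/2$,
$$|m_k(b,H)-\bar m_k(f_j-\Phi b)|\le C_K\,\epsilon,\qquad \epsilon=\sqrt{\log(2N/\alpha)/T},$$
simultaneously for all these choices and all $\|b\|\le2L^{d+1}$. If $T\ge K$, every certificate then satisfies
$$\max_{k\le K}|\bar m_k(f_j-\Phi b)|\le C_K\,\epsilon , \tag{S3}$$
after enlarging $C_K$. We also work on the event from the proof of Theorem 1, on which the true parent sets are accepted.

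*Step 3: parts (a) and (c).* Let $Z$ be the union of the sets $Z(\vartheta)$ over all $(j,S)$, and take the smallest $c_0$ over all patterns. With finitely many types of unit there are only finitely many possible $\vartheta$ for each pattern. This gives (c).

For each pattern, apply Lemma 4 to the closure in Lemma 3 times the unit sphere of $V_{S\cup P_j}$. Take the largest resulting $K$. If $\operatorname{dist}(c,Z)\ge\delta$, then homogeneity and (S3) give
$$\|f_j-\Phi b\|\le C\epsilon \tag{S4}$$
for every certificate $b$. Since $\Phi$ preserves linear coefficients, these have the stated accuracy.

If a link $v\to j$ has strength at least $\kappa$ and $v\notin S$, the left side of (S4) is at least $\kappa$. Once $C\epsilon<\kappa$, every accepted set therefore contains $v$. This proves (a).

*Step 4: part (b).* We show that distant parts of $S$ cannot hide a link. Form a graph on $S\cup\{*\}$, with $\mathcal N(*)=P_j$, by joining two elements whose sets $\mathcal N(\cdot)$ intersect. Let $S_0$ be the part of $S$ in the component of $*$, and put $S_1=S\setminus S_0$.

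For a given $j$, the degree bounds allow only boundedly many sets $S_0$. Let $Z_j$ be the union of the sets $Z(\vartheta)$ belonging to these pairs $(j,S_0)$. Its size is bounded by a constant $m_0$.

The weight (S1) for $S$ is the product of the weights for $S_0$ and $S_1$. The second factor shares no coordinate with the first factor or with $P_j$. Suppose that $Q_c(f-\tilde b)\equiv0$ for some $f\in V_{P_j}$ and $\tilde b\in V_S$. Fix the instrument coordinates of the second factor, normalize it, and integrate out $x_{S_1}$. This turns $\tilde b$ into some $\bar b\in V_{S_0}$, and shows that the operator for $S_0$ annihilates $f-\bar b$. If that operator is injective, then $f=\bar b$, so $f$ depends on no node outside $S$.

Now fix $v\in P_j\setminus S$. Let $\mathcal K$ consist of the triples $(c,\vartheta,f-\tilde b)$ such that:

- the parameters for $S_0$ lie in the closure in Lemma 3;
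- $\|f\|\le2L$ and $\|\tilde b\|\le2L^{d+1}$;
- $v$ has strength at least $\kappa$ in $f$.

This set is compact, and $Q_cG\not\equiv0$ on it by the preceding paragraph. There are finitely many choices of pattern and $v$, so Lemma 4 gives a single $K$. Once $C_K\epsilon<1/K$, inequality (S3) excludes every accepted set that omits such a link into a target with $\operatorname{dist}(c,Z_j)\ge\delta$. ∎

*Proof of Corollary 1.* Take $\alpha=1/4$. By Markov's inequality, choose $A$ so that $\mathbb P(\mathcal B^c)\le1/4$ for all $T$. Let the second model have mechanisms $f'_j$ and sensor operator $\Phi'$.

By Sect. S1, $b'=\Phi'^{-1}f'_j$ is a certificate with probability at least $7/8$. This event depends only on $O$, so it has the same probability in the first model. Thus (S4) holds for $b'$ with positive probability for all large $T$. Its left side is deterministic, so $f_j=\Phi\Phi'^{-1}f'_j$. Both operators multiply each coefficient by a nonzero number and preserve the linear coefficients. ∎

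### S3 Finite-state networks

*Proof of Theorem 3.* We check each model-specific step of Sects. S1 and S2. Let $V_S$ be the space of all $\mathbb R^s$-valued functions of the nodes in $S$, with the supremum norm. Let $f_j$ be the conditional mean of the indicator vector of $O^j_t$ given the latent past.

The sensor operator $\Phi$ is a tensor product of sensor matrices. So $\Phi^{-1}f_j$ exists and is bounded by $(sL)^d$. The proof of Theorem 1 applies with bounded residuals.

Replace integrals by sums, and $q_c$ by the product of the transition probabilities of the nodes in $J$. At $c=0$,
$$q_0(x,z)=w(z)\prod_{u\in S}M_u(x_u\mid z_{u^-})\,M_u(z_{u^+}\mid x_u),$$
with the last factor omitted if $u^+=y$. Fix the coordinates other than the $z_{h(u)}$. As a matrix indexed by $(z_{h(u)})_u$ and $x$, this is a tensor product of the invertible matrices $M_u$ or their transposes, multiplied by positive diagonal matrices. Lemma 2 follows. Lemma 3 holds for $c\in[0,1]$, applied coordinatewise, because $q_c$ is a polynomial in $c$.

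Sequential conditioning shows that $\mu$ gives every configuration mass at least $L^{-|S\cup H|}$. This replaces properties 1 and 2, and $\mathcal B$ is unnecessary. In $\bar m_k$, replace $\prod_u\varphi_u(\omega_{k,u})e^{\mathrm i\omega_k\cdot z}$ by $\mathbb E[e^{\mathrm i\omega_k\cdot O_H}\mid X_H=z]$. These functions span all functions of $z$, because the sensors are invertible, also in the limit. Lemma 4 follows.

Step 2 holds with bounded summands. If $v\notin S$ has strength $\kappa$, invertibility of the target's sensor gives $\|f_j-\Phi b\|\ge\kappa/C$. Steps 3 and 4 then apply. In Step 4 use the norm bounds above, and replace the strength condition by the closed condition $\operatorname{dist}(f,V_{P_j\setminus\{v\}})\ge\kappa/C$. ∎

### S4 Distributed delays

*Proof of Theorem 4.* Consider a second model with the same observed autocovariances, and mark its quantities by primes. Let $\Sigma$ be the covariance matrix of the latent nodes at lags $1,\dots,2p$. Then $\Sigma'=\Sigma-\Delta$, where $\Delta$ is diagonal and has the same entry $\Delta_i$ at all lags of variable $i$. It suffices to prove $\Delta=0$.

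Let $\beta,\beta'$ be the coefficient vectors of target $j$, padded with zeros. Covariances between different times are unaffected by the sensors, so $\Sigma\beta=\Sigma'\beta'$. With $\Pi=\Sigma^{-1}$ and $\Pi'=\Sigma'^{-1}$,
$$\beta'-\beta=\Pi\Delta\beta'=\Pi'\Delta\beta . \tag{S5}$$
The columns of $\Pi$ at lags at most $p$ agree with those of $\sum_uB_u^\top B_u/\sigma_u^2$. The sum is over nodes at lags $1,\dots,p$, and the row vector $B_u$ expresses the innovation of $u$ in terms of the nodes. These columns are polynomial in $c$. At $c=0$ they do not connect different variables, and for variable $i$ they are tridiagonal with off-diagonal entries $-a_i/\sigma_i^2\ne0$.

Let $E$ be the set of complex $c$ for which the first equation in (S5) has a complex solution, simultaneously for all $j$, with $\Delta\ne0$ and each $\beta'$ having the zero pattern required by (4). By Chevalley's theorem, $E$ is constructible, so it is finite or cofinite. We show that it misses a disc around zero. Constants here may depend on the model.

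Fix $j$ and put $w=\Delta\beta'$. Let $w_i$ be its block for variable $i$. For $i\neq j$, (S5) reads
$$\beta'_i-\Pi_i(0)w_i=O(e),\qquad e=|c|(1+\|w\|).$$
If $|\Delta_i|$ is below a small constant, this gives $\|\beta'_i\|\le Ce$. Otherwise $|\beta'_{i,\tau}|\le C|w_{i,\tau}|$. The rows at lags $p+1,p,\dots,2$ then bound $w_{i,p},w_{i,p-1},\dots,w_{i,1}$ successively by $Ce$. In both cases,
$$\|w_i\|\le C\chi e,\qquad \chi=\max_i\min(1,|\Delta_i|).$$

The block $w_j$ has only a lag-one entry, and the row $(j,2)$ gives $|w_{j,1}|\le C|c|\,\|w\|$. For small $c$ these bounds imply $\|w\|\le C\chi|c|$. The row $(j,1)$ now gives $|\beta'_{j,1}|\ge|a_j|/2$, so $|\Delta_j|\le C\chi|c|$. Taking the maximum over $j$ forces $\chi=0$ for small $c$. Hence $E$ is finite.

If the cross links are acyclic, treat the variables in topological order. Suppose $\Delta_i=0$ for all other variables that drive $j$. Then $\Delta\beta$ has the single entry $\Delta_ja_j$, at $(j,1)$. Row $(j,2)$ of the second expression in (S5) gives $\Delta_ja_ja'_j/\sigma_j'^2=0$. Thus $\Delta_j=0$. ∎

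### S5 Examples and lower bound

*Proof of Proposition 1.* (a) Put $\rho=1+c^2$. Let $X^1$ be Gaussian white noise of variance $c^2/\rho$, and let
$$X^2_t=(\rho/c)X^1_{t-1}+\eta^2_t/\sqrt2,\qquad X^3_t=\rho X^1_{t-2}+\eta^3_t .$$
Use Gaussian sensors with variances $2-c^2/\rho$, $1/2$ and $1$. In this model and in (1), the vectors $(O^1_{t-2},O^2_{t-1},O^3_t)$ are independent over $t$. They have variances $2,\ \rho+1,\ c^2\rho+2$, and covariances $c,\ c^2,\ c\rho$ for the pairs $12$, $13$, $23$.

(b) In model I let $v=(1,2,1,2)$ and $m=(2,1,2,1)$. In model II interchange $v$ and $m$. Below, each $\mathsf N(w)$ denotes a separate independent Gaussian white noise of variance $w$, and $\zeta=\mathsf N(1)$. For $i=1,\dots,4$ define
$$s^i_t=\mathsf N(v_i),\qquad u^i_t=\sum_km_ks^k_{t-1}+\mathsf N(v_i),$$
$$z_t=m_1s^1_{t-1}+m_2s^2_{t-1}+\zeta_t,\qquad \tilde z_t=z_{t-1}+\mathsf N(1),\qquad y_t=\tfrac12y_{t-1}+e_t,$$
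$$e_t=m_1s^1_{t-2}+m_4s^4_{t-2}+\begin{cases}\mathsf N(5)&\text{in model I},\\ 2\zeta_{t-1}+\mathsf N(1)&\text{in model II}.\end{cases}$$
Give $s^i$ and $u^i$ Gaussian sensors of variance $3-v_i$, and give $z,\tilde z,y$ Gaussian sensors of variance one.

The vectors $(s_{t-2},u_{t-1},z_{t-1},e_t)$, with sensor noise added to $s$ and $u$, are independent over $t$. Since $m_kv_k=2$, their nonzero covariances are the same in both models:

- $\operatorname{Var}s^k=3$, $\operatorname{Cov}(u^i,s^k)=2$ and $\operatorname{Cov}(u^i,u^k)=12+3\cdot\mathbf 1_{i=k}$;
- $\operatorname{Cov}(z,s^k)=2$ for $k=1,2$, $\operatorname{Cov}(z,u^i)=6$ and $\operatorname{Var}z=7$;
- $\operatorname{Cov}(e,s^k)=2$ for $k=1,4$, $\operatorname{Cov}(e,u^i)=6$, $\operatorname{Cov}(e,z)=4$ and $\operatorname{Var}e=11$.

The remaining series are obtained from these by the same filters and independent noises. So the observed laws agree.

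Take as the eleven network variables $(s^i\pm u^i)/\sqrt2$, $(z\pm\tilde z)/\sqrt2$ and $y$. The noise variances agree within each rotated pair, so all innovations and sensor noises remain independent. The self-coefficients are $\pm m_i/2$, $\pm1/2$ and $1/2$, all nonzero.

Substituting $\zeta_{t-1}=z_{t-1}-m_1s^1_{t-2}-m_2s^2_{t-2}$ shows that each ordered pair has at most one delay. It also shows that the two variables $(z\pm\tilde z)/\sqrt2$ drive $y$ in model II. They do not drive it in model I. Both models are stable and satisfy A1–A3 with $c=1$ and suitable constants. By Corollary 1, $c=1$ is exceptional.

(c) Take $a_j=1/2$, $\sigma_j=1$, zero initial values, perfect sensors and $c=\kappa$. Add a single linear link $(i,1)\to1$ with coefficient $\kappa$, where $i\in\{2,\dots,N\}$ is unknown. Each such model has $\operatorname{dist}(c,Z)\ge c_0/2$. Its Kullback–Leibler divergence from the model without the link is
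$$\frac{\kappa^2}{2}\sum_{t=1}^T\mathbb E(X^i_{t-1})^2\le\frac23T\kappa^2 .$$
By Fano's inequality, any estimate of $i$ has worst-case error probability at least $1-(\tfrac23T\kappa^2+\log2)/\log(N-1)$. ∎

## References

1. J. Runge, P. Nowack, M. Kretschmer, S. Flaxman, D. Sejdinovic. Detecting causal associations in large nonlinear time series datasets. arXiv:1702.07007.
2. J. Runge. Causal network reconstruction from time series: from theoretical assumptions to practical estimation. *Chaos* 28 (2018).
3. P. Newbold. Feedback induced by measurement errors. *Int. Econ. Rev.* 19 (1978).
4. B. D. O. Anderson, M. Deistler, J.-M. Dufour. On the sensitivity of Granger causality to errors-in-variables, linear transformations and subsampling. *J. Time Ser. Anal.* 40 (2019).
5. P.-L. Loh, M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40 (2012).
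6. Y. Hu, M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171 (2012).
7. É. Gassiat, A. Cleynen, S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* 26 (2016).
8. É. Gassiat, S. Le Corff, L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. arXiv:1902.01070.
9. É. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. arXiv:2006.14226.
10. A. Katiyar, J. Hoffmann, C. Caramanis. Robust estimation of tree structured Gaussian graphical models. *ICML* (2019).
11. O. Reiersøl. Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica* 9 (1941).
12. L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18 (1989).
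13. M. Kuroki, J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika* 101 (2014).
14. W. Miao, Z. Geng, E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105 (2018).
15. W. K. Newey, J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica* 71 (2003).
16. J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *J. R. Stat. Soc. B* 78 (2016).
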